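# Tracking a Small Set of Experts without Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund's problem asks for low regret against a comparator that makes $k$ switches within a pool of $m$ decisions. Assos, Brahmbhatt and Hazan (2026) showed that for exp-concave losses in dimension $d$, the hypergraphic planted-clique conjecture prevents polynomial-time learners from attaining the optimal rate, even for $m=2$. Bounded convex losses seem to present the same obstacle: discretization gives regret $\widetilde O(\sqrt{T(md+k)})$, while efficient restarting gives $\widetilde O(\sqrt{Tkd})$.

We give a deterministic polynomial-time learner with regret $\widetilde O(\sqrt{mT(d+k)})$ on every convex body. This closes the gap whenever $m$ is constant or $k\le d$. We also prove two limits. First, for $N$ experts accessed through an exponential-weights oracle, $d$ cannot be replaced by $\log N$; we determine the optimal trade-off between regret and oracle calls unconditionally. Second, under the same conjecture, the term $mk$ cannot be replaced by $m^\alpha k$ for any $\alpha<1$.

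## 1 Introduction

In online convex optimization (OCO), a learner picks points $x_1,\dots,x_T$ from a convex set $\mathcal K\subseteq\mathbb R^d$, seeing the loss $f_t$ only after playing $x_t$. Its performance against a sequence $u_{1:T}$ is measured by the regret
$$\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u_t)\bigr).$$
Freund proposed the benchmark of sequences that change value at most $k$ times and take at most $m$ values. The goal is to pay the cost of learning a point $m$ times rather than $k$ times. For $N$ experts with bounded losses, Bousquet and Warmuth (2002) achieve this goal with regret $O(\sqrt{T(m\log N+k\log T)})$.

Assos et al. (2026) studied this benchmark for exp-concave losses. There the optimal regret is $\widetilde\Theta(md+k)$ and efficient restarting gives $\widetilde O(kd)$. They proved a conditional lower bound of $(k\sqrt d)^{1-o(1)}$ for polynomial-time learners, already at $m=2$.

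For convex losses, they note that the optimal rate $\sqrt{kT}$ is efficiently attainable. That rate assumes constant Euclidean diameter and gradient norm. Learning a point then costs no more than locating a switch, so memory has nothing to offer.

The situation changes under the normalization used for experts, in which a linear loss varies by at most one over the decision set. This is the natural scale for cubes, for paths in a graph, and for other combinatorial sets. The optimal regret becomes $\widetilde\Theta(\sqrt{T(md+k)})$, and restarting gives $\widetilde O(\sqrt{Tkd})$. The same two quantities reappear under a square root, which leads to our question:

> *Without curvature, can an efficient learner pay for the dimension once per point rather than once per switch?*

### 1.1 Overview of Our Results

The answer is yes, provided each switch is charged $m$. For constant pools, this removes the computational gap.

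**Efficient upper bounds.** For every fixed integer $p\ge1$ and every convex body, Theorem 4.1 gives a polynomial-time learner with regret
$$\widetilde O\Bigl(\sqrt{m^{1/p}\,T\,(k+dk^{1-1/p})}\Bigr).$$
For $p=1$ this is $\widetilde O(\sqrt{mT(d+k)})$, which is minimax optimal when $m=O(1)$ or $k\le d$. For $k\ge d^p$ it is within a factor $\widetilde O(m^{1/(2p)})$ of optimal.

**Oracle lower bound.** If $\mathcal K$ is the convex hull of $N$ experts, an unrestricted learner pays only $\log N$ per point. Theorem 5.1 shows that with $Q$ calls to an oracle for optimization and exponential weights, the optimal regret is
$$\widetilde\Theta\left(\sqrt{T\left(m\log N+k+\min\left\{md,\ \frac{k\log N}{\log Q}\right\}\right)}\right).$$
With polynomially many calls, a learner can therefore do no better than relearn after every switch or pay for the ambient dimension.

**Computational lower bound.** Under hypergraphic planted clique, Theorem 5.4 forces regret $d^{-o(1)}\sqrt{Tm\sqrt{kd}}$ for $m\le\sqrt k$. For polynomially growing $m\le\sqrt d$, a gap thus opens exactly at $k=d^{1+o(1)}$. This bound meets Theorem 4.1 whenever $k=m^2=d^p$.

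*Table 1: The value $\Gamma$ for which the regret is $\sqrt{T\Gamma}$, ignoring subpolynomial factors. The last row assumes $m=O(1)$ or $k\le d$.*

| Setting | Minimax | Restarting | Optimal efficient rate | Lower bound |
|---|---|---|---|---|
| $m=O(1)$ or $k\le d$ | $md+k$ | $kd$ | $md+k$ | information-theoretic |
| $k=m^2=d^p$, $p\ge2$ | $k$ | $kd$ | $k\sqrt d$ | conditional, Thm. 5.4 |
| $N$ experts behind an oracle | $m\log N+k$ | $k\log N$ | $\min\{k\log N,\,md+k\}$ | unconditional, Thm. 5.1 |

### 1.2 From Bounded Experts to Convex Bodies

In the norm with unit ball $\mathcal K-\mathcal K$, the set $\mathcal K$ has a $(1/T)$-net of size at most $(1+2T)^d$. Running Bousquet–Warmuth on this net gives regret $\widetilde O(\sqrt{T(md+k)})$ in exponential time.

This rate is optimal on the cube when $2\le m\le k$ and $T\ge md+k$. Present the coordinates cyclically with losses $\pm x_\ell/2$ and independent random signs, so that every learner has expected loss zero. The best point on each of $m$ equal epochs gains $\Omega(\sqrt{dT/m})$. The better of $\pm\mathbf 1$ on each of $k$ equal epochs gains $\Omega(\sqrt{T/k})$.

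### 1.3 Overview of the Algorithm and the Reductions

The learner converts gradients into *residuals* whose correlation with the comparator bounds the regret. Let $z_B$ be the sum of the residuals in a block $B$ of length $L$. We enforce
$$\sum_B\langle z_B,u\rangle^2\le\widetilde O(T+Ld)\qquad\text{for every }u\in\mathcal K.$$
Cauchy–Schwarz then handles all switching schedules at once. The left side is linear in $uu^\top$, so a matrix potential can control it. The potential needs a Euclidean geometry suited to $\mathcal K$, which we learn online.

The term $T$ charges every block, including those on which $u$ is unused. A square-root rate can absorb this charge, but a logarithmic rate cannot. This is why the result is consistent with the hardness of the exp-concave problem.

The oracle lower bound hides each pool point among random experts, behind one random sign per block. The planted-clique reduction hides the unknown clique among cliques of our own. By symmetry, a learner that profits from the whole pool must profit from the unknown member.

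## 2 Related Work

**Long-term memory.** The algorithms of Bousquet and Warmuth (2002) and Zheng et al. (2019) keep a weight for every expert. The closest earlier result is due to Herbster, Pasteris and Tse (2020), building on Herbster, Pasteris and Pontil (2015). For zero-one loss, a normalized kernel, and hypotheses $h$ equal to $\pm1$ on every instance, they obtain regret $\widetilde O(\sqrt{T(\sum_h\|h\|^2+mk)})$. The use of matrix exponential weights for this benchmark, and the term $mk$, originate in that line of work. Our case $p=1$ covers general convex losses, plays inside an arbitrary body, and needs no Hilbert norm in advance. We know of no earlier counterpart to the case $p\ge2$.

**Large expert classes and oracles.** Exponential weights can be implemented efficiently for paths (Takimoto and Warmuth, 2003) and for convex bodies (Narayanan and Rakhlin, 2010). György et al. (2012) turn such implementations into tracking algorithms that relearn on each segment. Theorem 5.1 determines how far a black-box method can improve on this. Hazan and Koren (2016) proved oracle lower bounds for static regret; our oracle makes static regret easy.

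**Betting and moment bounds.** Enforcing statistical tests by betting is defensive forecasting (Vovk et al., 2005). We handle constraints as in Cutkosky and Orabona (2018). Our potential combines matrix exponential weights (Tsuda et al., 2005) with the second-order inequality of Cesa-Bianchi et al. (2007), and the geometry update resembles that of Khachiyan (1996). The factor $m^{1/p}$ parallels moment methods for clustering (Hopkins and Li, 2018; Kothari et al., 2018).

**Planted clique.** Awasthi et al. (2015) derived regret lower bounds from planted subgraph problems. Indexing blocks and coordinates by vertex tuples follows Assos et al. (2026). We also use Gaussianization (Ma and Wu, 2015; Brennan et al., 2018) and orthogonal spreading (Brennan and Bresler, 2020).

## 3 Preliminaries

**Notation.** We write $\|v\|_M^2=v^\top Mv$, and $B_2^d$ for the Euclidean unit ball. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(dT)$ and constants depending on $p$. They never hide $\log N$ or $\log Q$.

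**Definition 3.1 (Bounded convex losses).** Let $\|g\|_{\mathcal K}=\max_{u,u'\in\mathcal K}\langle g,u-u'\rangle$. A convex loss is *$\mathcal K$-Lipschitz* if its gradients on $\mathcal K$ satisfy $\|g\|_{\mathcal K}\le1$.

**Definition 3.2 (Tracking regret).** $\mathsf{Reg}_T(\mathcal A;m,k)$ is the largest regret of $\mathcal A$ against a sequence in $\mathcal K^T$ with at most $k$ switches and $m$ distinct values. For randomized learners, we take its expectation on a fixed loss sequence.

**Computational model.** The set $\mathcal K$ is a rational polytope, or a convex body with given inner and outer balls. It is accessed by linear optimization. The ellipsoid method finds its affine hull and, in polynomial time, coordinates in which
$$0\in\mathcal K,\qquad B_2^d\subseteq\mathcal K-\mathcal K\subseteq\rho B_2^d,\qquad\rho=O(d^{3/2})$$
(Grötschel et al., 1988). We use these coordinates in the upper bounds. In particular, $\|g\|_2\le\|g\|_{\mathcal K}$, and $|\langle g,u\rangle|\le\|g\|_{\mathcal K}$ for $u\in\mathcal K$.

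The same method solves the bilinear saddle-point problem used below. We describe exact solutions; inverse-polynomial errors affect only constants.

**Theorem 3.3 (Bousquet and Warmuth, 2002; Zheng et al., 2019).** *Suppose that on each round the losses of $N$ experts lie in an interval of length one. Given $m,k,T$, an algorithm running in time $\operatorname{poly}(N,T)$ has tracking regret $O(\sqrt{T(m\log N+k\log T)})$.*

## 4 Upper Bounds

**Theorem 4.1.** *Fix an integer $p\ge1$. There is a deterministic polynomial-time algorithm $\mathcal A$ such that, for every $\mathcal K$, all $\mathcal K$-Lipschitz losses, and all $m\ge1$ and $1\le k<T$,*
$$\mathsf{Reg}_T(\mathcal A;m,k)\le\widetilde O\Bigl(\sqrt{m^{1/p}\,T\,(k+dk^{1-1/p})}\Bigr).$$
*The algorithm is given neither $m$ nor $k$.*

We describe the algorithm and prove three lemmas, from which the theorem follows.

**Algorithm 1.** Set $M_1=\rho^{-2}I$ and write $|v|_t=\|v\|_{M_t^{-1}}$. On round $t$:

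1. Choose a *bet* $y_t\in\mathbb R^d$, as specified in Lemma 4.3.
2. Find a saddle point $(x_t,\nu_t)$ of $\min_{x\in\mathcal K}\max_{\|\nu\|_{\mathcal K}\le1}\langle\nu,y_t-x\rangle$, and play $x_t$.
3. Observe $g_t=\nabla f_t(x_t)$ and put $\tilde r_t=-(g_t+\nu_t)/2$.
4. If $|\tilde r_t|_t^2\le d$, set $r_t=\tilde r_t$ and $M_{t+1}=M_t$. Otherwise call the round *exceptional*, and set $r_t=0$ and $M_{t+1}=M_t+\tilde r_t\tilde r_t^\top/d$.

The vectors $r_t$ are the residuals. They satisfy $|r_t|_t^2\le d$ and $\|r_t\|_{\mathcal K}\le1$. Let $\kappa=1+\log_2(1+\rho^2T)$.

**Lemma 4.2.** *For any bets, $\langle r_t,y_t\rangle\le1$, and $\|u\|_{M_t}^2\le\kappa$ for all $u\in\mathcal K$. Every $u_{1:T}\in\mathcal K^T$ satisfies*
$$\sum_t\bigl(f_t(x_t)-f_t(u_t)\bigr)\le\sqrt{\kappa dT}+2\sum_t\langle r_t,u_t-y_t\rangle.$$

*Proof.* The saddle-point property gives $\langle-g_t,y_t-x_t\rangle\le\langle\nu_t,y_t-u\rangle$ for every $u\in\mathcal K$. Adding $\langle g_t,y_t-u\rangle$ yields
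$$\langle g_t,x_t-u\rangle\le2\langle\tilde r_t,u-y_t\rangle.\tag{1}$$
Taking $u=x_t$ shows that $\langle\tilde r_t,y_t\rangle\le\langle\tilde r_t,x_t\rangle\le1$.

Each exceptional round at least doubles $\det M_t$, and $M_{T+1}\preceq(\rho^{-2}+T)I$. The number $E$ of exceptional rounds is therefore at most $(\kappa-1)d$. Hence $\|u\|_{M_t}^2\le1+E/d\le\kappa$.

The exceptional rounds contribute at most $E\le\sqrt{\kappa dT}$ to the regret. On the other rounds, use convexity and (1). $\square$

We now choose the bets so that the residuals pass a list of tests. A *test of order $j\ge0$* has metric $P_t=M_t^{\otimes j}$, with $P_t=1$ when $j=0$. Before round $t$, it specifies a linear map $r\mapsto X_t(r)$ into symmetric $d^j\times d^j$ matrices such that
$$-\tfrac12P_t\preceq X_t(r)\preceq\tfrac12P_t\qquad\text{whenever }|r|_t^2\le d.\tag{2}$$
We abbreviate $X_t=X_t(r_t)$.

**Lemma 4.3.** *Given $J$ tests of order at most $p$, let $\Lambda=\ln(2Jd^pT^2)$. Bets can be computed in time $\operatorname{poly}(J,d^p,T)$ so that $\sum_{t=1}^T\langle r_t,y_t\rangle\ge-1$ and, for every test and every $t$,*
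$$A_t:=\sum_{s\le t}\bigl(X_s-X_sP_s^{-1}X_s\bigr)\preceq\Lambda P_t.$$

*Proof.* Let $\Phi(A,P)=\operatorname{tr}\exp(P^{-1/2}AP^{-1/2})$. Fix a test and a round $t$, and write $\widehat X=P_t^{-1/2}XP_t^{-1/2}$. Define $w_t\in\mathbb R^d$ by
$$\langle r,w_t\rangle=\operatorname{tr}\bigl(\exp(\widehat A_{t-1})\,\widehat X_t(r)\bigr)\qquad\text{for all }r.$$
This vector is known before round $t$. We have $\widehat A_t=\widehat A_{t-1}+\widehat X_t-\widehat X_t^2$. The Golden–Thompson inequality and the bound $e^{x-x^2}\le1+x$ for $|x|\le1/2$ give
$$\Phi(A_t,P_t)\le\Phi(A_{t-1},P_t)+\langle r_t,w_t\rangle.$$

Next we account for changes of metric. The $i$th largest eigenvalue of $P^{-1/2}AP^{-1/2}$ is
$$\lambda_i(A,P)=\max_{\dim S=i}\ \min_{0\ne v\in S}\frac{v^\top Av}{v^\top Pv}.$$
Since $P_t\succeq P_{t-1}$, we have $\lambda_i(A,P_t)\le\max\{0,\lambda_i(A,P_{t-1})\}$. Thus $\Phi(A,P_t)\le\Phi(A,P_{t-1})+d^p$, and by induction
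$$\Phi(A_t,P_t)\le d^pT+\sum_{s\le t}\langle r_s,w_s\rangle.$$

Let $y_t$ be the sum of the vectors $w_t$ over all tests, divided by $Jd^pT$. Summing over the tests and applying Lemma 4.2,
$$0\le\sum_{\text{tests}}\Phi(A_t,P_t)\le Jd^pT\Bigl(1+\sum_{s\le t}\langle r_s,y_s\rangle\Bigr)\le e^\Lambda.$$
Both claims follow. $\square$

**The tests.** Pad with zero losses so that $T$ is a power of two. For each power of two $L\le T$, split the rounds into consecutive blocks of length $L$. Let $z_B=\sum_{t\in B}r_t$, and let $z_t$ be the sum of the residuals preceding $t$ in its block. Put $V=18\Lambda Ld$ and $\gamma=1/(4pV^p)$. For each $L$ we use two families.

- *Length tests*, of order $0$, one for each block $B$:
$$X_t(r)=\mathbf 1\{t\in B\}\,\frac{r^\top M_t^{-1}z_t}{4Ld}.$$
- *Moment tests*, of order $p$, one for each $\tau\in\{1,\dots,L\}$. If $t$ is among the first $\tau$ rounds of its block and $|z_t|_t^2\le V$, then
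$$X_t(r)=\gamma(ab^\top+ba^\top),\qquad a=r\otimes z_t^{\otimes(p-1)},\quad b=z_t^{\otimes p}.$$
Otherwise $X_t(r)=0$.

There are $J=4T-2$ tests in total. Since $M_t$ is nondecreasing, $|z_t|_t\le L\sqrt d$, so the length tests satisfy (2). The moment tests satisfy (2) because
$$\|a\|_{P_t^{-1}}^2\le dV^{p-1}\le V^p/L,\qquad\|b\|_{P_t^{-1}}^2\le V^p.\tag{3}$$

**Lemma 4.4.** *For every block length $L$ and every $u\in\mathcal K$,*
$$\sum_B\langle z_B,u\rangle^{2p}\le\widetilde O\bigl((Ld)^p+TL^{p-1}\bigr).$$

*Proof.* We first show that $|z_t|_t^2\le V$ always holds. Fix a block $B$, consider its length test, and let $Z=\max_{t\in B}|z_t|_t^2$. For consecutive rounds in $B$,
$$|z_{t+1}|_{t+1}^2\le|z_t+r_t|_t^2\le|z_t|_t^2+8LdX_t+d.$$
Also $X_t^2\le Z/(16L^2d)$ throughout $B$. Lemma 4.3 therefore gives
$$Z\le Ld+8Ld\Bigl(\Lambda+\frac Z{16Ld}\Bigr),$$
so $Z\le2Ld(1+8\Lambda)\le V$.

Now put $\alpha_t=\langle r_t,u\rangle\in[-1,1]$ and $\zeta_t=\langle z_t,u\rangle$. Let $I_\tau$ consist of the first $\tau$ rounds of every block, and define
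$$F_\tau=\sum_B\Bigl(\sum_{t\in B\cap I_\tau}\alpha_t\Bigr)^{2p},\qquad F=\max_{0\le\tau\le L}F_\tau.$$
Then $\sum_t\zeta_t^{2p}=\sum_{\tau<L}F_\tau\le LF$.

Evaluate the moment test with index $\tau$ on $U=u^{\otimes p}$. We have $U^\top P_TU\le\kappa^p$. For $t\in I_\tau$, the definition and (3) give
$$U^\top X_tU=2\gamma\alpha_t\zeta_t^{2p-1},\qquad U^\top X_tP_t^{-1}X_tU\le2\gamma^2V^p\bigl(\zeta_t^{2p}/L+\zeta_t^{2p-2}\bigr).$$
Multiplying the conclusion of Lemma 4.3 by $p/\gamma$ yields
$$2p\sum_{t\in I_\tau}\alpha_t\zeta_t^{2p-1}\le4p^2\Lambda(\kappa V)^p+\frac F2+\frac12\sum_t\zeta_t^{2p-2}.$$

For $|\alpha|\le1$, the binomial theorem gives
$$(\zeta+\alpha)^{2p}-\zeta^{2p}\le2p\alpha\zeta^{2p-1}+4^p(\zeta^{2p-2}+1).$$
Sum this over $t\in I_\tau$; the left side telescopes to $F_\tau$. By Hölder's inequality, $\sum_t\zeta_t^{2p-2}\le T^{1/p}(LF)^{1-1/p}$. Maximizing over $\tau$, we obtain
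$$\frac F2\le4p^2\Lambda(\kappa V)^p+4^pT+(4^p+1)(TL^{p-1})^{1/p}F^{1-1/p}.$$
Hence $F=\widetilde O((Ld)^p+TL^{p-1})$. The sum in the lemma is $F_L\le F$. $\square$

*Proof of Theorem 4.1.* By Lemmas 4.2 and 4.3, the regret is at most
$$\sqrt{\kappa dT}+2+2\sum_t\langle r_t,u_t\rangle.$$
Let $L_0$ be the largest power of two not exceeding $T/k$. Cut the rounds at the comparator's switches and at the multiples of $L_0$. This leaves at most $3k$ intervals. Each is a disjoint union of at most two blocks of each length $L\le L_0$.

Fix $L$. At most $6k$ blocks of this length are used, and the comparator has a constant value $u_B$ on each. Apply Hölder's inequality, and then Lemma 4.4 to each of the $m$ pool points:
$$\sum_{B\text{ used}}\langle z_B,u_B\rangle\le(6k)^{1-\frac1{2p}}\,\widetilde O\Bigl(m\,(T/k)^p(d^p+k)\Bigr)^{\frac1{2p}}.$$
The right side is $\widetilde O(\sqrt{m^{1/p}T(k+dk^{1-1/p})})$. Summing over the $O(\log T)$ lengths completes the proof. $\square$

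## 5 Computational Hardness for Convex Functions

The bound $\sqrt{T(md+mk)}$ differs from that of Bousquet and Warmuth in two places. It has $d$ in place of $\log N$, and it charges $m$ per switch. We show that neither difference can be removed in general.

### 5.1 The Dependence on the Dimension

An *expert class* is a list $\mathcal E$ of at most $N$ points of $\{-1,1\}^d$, with repetitions allowed. Let $\mathcal K=\operatorname{conv}\mathcal E$, and let the losses be linear and $\mathcal K$-Lipschitz.

Given $w\in\mathbb R^d$ and $\eta\in[0,\infty]$, the *exponential-weights oracle* returns $u\in\mathcal E$ with probability proportional to $e^{\eta\langle w,u\rangle}$. For $\eta=\infty$ it returns a uniformly random maximizer. One call per round suffices for optimal static regret. The learner sees $\mathcal E$ only through this oracle, and its computation is otherwise unrestricted.

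**Theorem 5.1 (Oracle trade-off).** *There is an absolute constant $c_0\ge3$ with the following property. Let $2\le m\le k$, $2\le N\le2^d$, $T\ge kd^2$ and $Q\ge(dT)^{c_0}$. The best worst-case expected tracking regret achievable with $Q$ oracle calls is*
$$\widetilde\Theta\left(\sqrt{T\left(m\log N+k+\min\left\{md,\ \frac{k\log N}{\log Q}\right\}\right)}\right).$$
*If $Q=\operatorname{poly}(d,T)$, and $m=O(1)$ or $k\le d$, this rate is attained in polynomial time.*

The upper bound is proved in Appendix B. For the lower bound, partition the coordinates into groups of size at most $s$. A *scramble* of a sign vector multiplies each group by an independent uniform sign. The next lemma, proved in Appendix A.1, shows that no linear score makes a scramble stand out among sufficiently many random points.

**Lemma 5.2.** *Let $\lambda,s\ge1$ be integers. For every $w\in\mathbb R^d$ there is a threshold $h$ such that a uniform $u\in\{-1,1\}^d$ and a scramble $v$ of any fixed sign vector satisfy*
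$$\Pr(\langle w,u\rangle\ge h)\ge2^{-80\lambda s},\qquad\Pr(\langle w,v\rangle>h)\le2e^{-\lambda}.$$

*Proof of the lower bound in Theorem 5.1.* Section 1.2, applied to a subcube of dimension $\lfloor\log_2N\rfloor$, gives the terms $m\log N+k$. Set
$$\lambda=\lceil10\ln Q\rceil,\qquad s=\Bigl\lfloor\frac{\log_2N}{160\lambda}\Bigr\rfloor.$$
If $s=0$, the remaining term is $O(k)$. We may therefore assume $1\le s\le d$, in which case $\sqrt N\ge2^{80\lambda s}\ge Q^{500}$.

**Background experts.** Draw $\lfloor N/2\rfloor$ uniform points of the cube. By a Chernoff bound, a set of measure at least $N^{-1/2}$ contains fewer than $\sqrt N/6$ of them with probability at most $e^{-\sqrt N/24}$. By Sauer's lemma, halfspaces cut out at most $2^{(d+1)^2}$ subsets of the cube. We can thus fix a list $\mathcal E_0$ with at least $\sqrt N/6$ points in every halfspace of measure at least $N^{-1/2}$.

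**Losses and comparator.** Put
$$m'=\lfloor m/2\rfloor,\qquad K=\min\{\lfloor k/m'\rfloor,\lfloor d/s\rfloor\},\qquad R=\lfloor T/(m'Ks)\rfloor\ge1.$$
Form $K$ groups of $s$ coordinates, and make each remaining coordinate a singleton group. There are $m'$ epochs of $K$ blocks each. Block $j$ presents every coordinate $\ell$ of group $j$ for $R$ rounds, with loss $-Y_tx_\ell/2$ and independent uniform signs $Y_t$. Leftover rounds have zero loss.

For epoch $i$, form the vector of majority signs, using $+1$ for ties and unused coordinates. Let $v^i$ be a scramble of this vector. The class $\mathcal E$ consists of $\mathcal E_0$ and the planted experts $\pm v^1,\dots,\pm v^{m'}$, so it has at most $N$ members.

On each block of epoch $i$, one of $\pm v^i$ agrees with all the majority signs of that block. Following these experts uses at most $m$ points and $k$ switches. By Khintchine's inequality, this comparator has expected loss at most $-\Delta$, where
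$$\Delta=\tfrac12m'Ks\sqrt{R/3}=\Omega\bigl(\sqrt{T\min\{md,ks\}}\bigr).$$

**The learner's loss.** Run the learner with the oracle for $\mathcal E_0$. Its expected loss is zero, and its queries are independent of the scrambling signs, even given the labels.

Conditioned on not returning a planted expert, the oracle for $\mathcal E$ has the same law as the oracle for $\mathcal E_0$. We can therefore couple the two runs until a planted expert is first returned.

Fix a query $w$ of the $\mathcal E_0$-run and a planted expert $v$. By Lemma 5.2, except with probability $2e^{-\lambda}$, at least $\sqrt N/6$ background experts score at least as high as $v$. In that case $v$ is returned with probability at most $6/\sqrt N$. The runs thus differ with probability at most
$$Qm\bigl(2e^{-\lambda}+6/\sqrt N\bigr)\le8Q^{-8}.$$
Total losses lie in $[-T/2,T/2]$, so the expected regret on $\mathcal E$ is at least $\Delta-8TQ^{-8}\ge\Delta/2$. Some fixed choice of labels and scrambles achieves this bound. $\square$

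### 5.2 The Dependence on the Pool Size

Consider an $r$-uniform hypergraph on $n$ vertices. Under the null model, each hyperedge is present independently with probability $1/2$. The planted model additionally includes every hyperedge inside a uniformly random set $C$ of $q$ vertices.

**Conjecture 5.3 ($r$-HPC; Luo and Zhang, 2020).** *For fixed $\beta\in(0,1/2)$ and $q=\lfloor n^\beta\rfloor$, no randomized polynomial-time test is correct with probability $1-o(1)$ under both models.*

We make the same assumption as Assos et al. (2026).

**Theorem 5.4 (Computational lower bound).** *Assume Conjecture 5.3 for every fixed $r\ge4$. Fix rationals $\theta>0$ and $\mu\ge0$, and fix $\varepsilon>0$. No randomized polynomial-time learner guarantees*
$$\mathbb E[\mathsf{Reg}_T(\mathcal A;m,k)]\le d^{-\varepsilon}\sqrt{T\min\{m,\sqrt k\}\sqrt{kd}}$$
*uniformly over large instances with $k=\Theta(d^\theta)$ and $2\le m=\Theta(d^\mu)$. This holds on $[-1,1]^d$, for linear losses depending on one coordinate, with $T=\operatorname{poly}(d)$.*

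Taking $\mu=1/2$ and $1<\theta<2-\alpha$ rules out the guarantee $\widetilde O(\sqrt{T(md+m^\alpha k)})$ for every $\alpha<1$. Taking $\theta=p$ and $\mu=p/2$ matches Theorem 4.1.

**Reduction construction.** Choose integers $a,b\ge2$ with $a/b=\theta$, and let $r=a+b$. Split the vertices into halves. The $a$-subsets of the first half index $k=\Theta(n^a)$ rows. The $b$-subsets of the second half index $d=\Theta(n^b)$ columns. For a vertex set $C$, let $v_C\in\{0,1\}^k$ and $w_C\in\{0,1\}^d$ indicate the rows and columns contained in $C$. Put
$$\delta=1/\ln n,\qquad m'=\min\{\lfloor m/2\rfloor,\lfloor\sqrt k\rfloor\},\qquad R=(kd)^2,\qquad T=kdR.$$
Let $h$ be the largest power of two not exceeding $\sqrt k/m'$. The reduction has three steps, for which polynomially many bits of precision suffice.

*Step 1: Gaussianize.* Let $\phi_x$ be the density of $\mathcal N(x,1)$. For each row and column, draw an entry from $\phi_\delta$ if their union is a hyperedge. Otherwise draw it, by rejection sampling, from the density proportional to $(2\phi_0-\phi_\delta)_+$.

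We have $\phi_\delta\le2\phi_0$ on $(-\infty,(\ln2)/\delta]$, so an unforced entry is within total variation $n^{-\omega(1)}$ of $\mathcal N(0,1)$. Up to negligible error, the resulting matrix $Z$ equals $W$ under the null model and $W+\delta v_Cw_C^\top$ under the planted model. Here $W$ is standard Gaussian and independent of $C$.

*Step 2: Spread.* Let $U$ be the orthogonal matrix that first permutes the $k$ coordinates uniformly at random, and then applies a normalized Hadamard matrix to each complete group of $h$ consecutive coordinates. Let $O$ be a Haar-random $d\times d$ orthogonal matrix.

Append $R-1$ fresh standard Gaussians to each entry of $UZO^\top$, and multiply by a fixed orthogonal matrix with first column $\mathbf 1/\sqrt R$. List the results row by row as $\zeta_1,\dots,\zeta_T$. Each row forms one block, and $\ell_t$ denotes the column from which $\zeta_t$ came.

Then $\zeta=\xi$ under the null model and $\zeta=\xi+\sigma^C$ under the planted model. Here $\xi$ is standard Gaussian and independent of $(U,O,C)$, and
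$$\sigma^C=\delta R^{-1/2}\,(Uv_C)\otimes(Ow_C)\otimes\mathbf 1.$$

*Step 3: Superpose.* Draw independent uniform $q$-sets $C_2,\dots,C_{m'}$, and put $Y=\zeta+\sum_{i\ge2}\sigma^{C_i}$. Run the learner on
$$f_t(x)=-\frac{Y_tx_{\ell_t}}{2\ln n}\,\mathbf 1\{|Y_t|\le\ln n\}.$$
These losses are $\mathcal K$-Lipschitz on the cube. Since $\|\sigma^C\|_\infty\le\sqrt{kd/R}\le1/m'$, we have $|Y_t|\le|\xi_t|+1$, and hence
$$\mathbb E\sum_t|Y_t|\,\mathbf 1\{|Y_t|>\ln n\}=o(1).\tag{4}$$

**Gain and signal.** The test statistic measures the learner's gain against $\zeta$ alone. Define
$$G=\sum_t\zeta_tx_{t,\ell_t},\qquad S=\delta q^{a+b/2}\sqrt{hdR}.$$
In both models, $\xi_t$ is independent of the earlier noise, the signals and $x_t$. Therefore
$$\mathbb E\sum_t\xi_tx_{t,\ell_t}=0,\qquad\mathbb E\Bigl(\sum_t\xi_tx_{t,\ell_t}\Bigr)^2\le T.\tag{5}$$
The following lemma is proved in Appendix A.2.

**Lemma 5.5.** *We always have $\|\sigma^C\|_1\le S$. For a constant $c>0$, we have $\|\sigma^C\|_1\ge cS$ with probability $1-o(1)$. Given any $U$ and $O$, the probability that $\sigma^C$ is nonzero on a specified block is $o(1/m')$, uniformly.*

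**Lemma 5.6.** *If the learner guarantees expected regret $o(m'S/\ln n)$ and $\sqrt T=o(S)$, then $G\ge cS/2$ with probability $1-o(1)$ under the planted model.*

*Proof.* Write $C_1=C$ and $G_i=\sum_t\sigma_t^{C_i}x_{t,\ell_t}$. The losses are symmetric in the independent, identically distributed sets $C_1,\dots,C_{m'}$. Together with (5), this gives
$$\mathbb E\sum_tY_tx_{t,\ell_t}=m'\,\mathbb EG_1.$$

Consider the pool $\{\pm\operatorname{sign}(Ow_{C_i}):i\le m'\}$. On a block where exactly one signal $\sigma^{C_i}$ is nonzero, the comparator plays the pool point that matches its signs. On other blocks it plays the first pool point. It uses at most $m$ points and $k$ switches, and it is independent of $\xi$.

On a block where it is alone, a signal contributes its full $\ell_1$ mass to the comparator's gain. Elsewhere it contributes at least the negative of that mass. Given $U$ and $O$ the signals are independent, so Lemma 5.5 and a union bound give
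$$\mathbb E\sum_tY_tu_{t,\ell_t}\ge m'\bigl(\mathbb E\|\sigma^C\|_1-o(S)\bigr).$$

By the regret guarantee and (4), the learner's expected gain falls short of the comparator's by at most $o(m'S)$. Hence $\mathbb E[\|\sigma^C\|_1-G_1]=o(S)$. This random variable is nonnegative because $x_t$ lies in the cube. Markov's inequality and Lemma 5.5 give $G_1\ge3cS/4$ with probability $1-o(1)$. Finally, $G-G_1=o(S)$ in probability by (5). $\square$

*Proof of Theorem 5.4.* We may assume $\varepsilon<1/4$. Since $h\ge\sqrt k/(2m')$ and $dR=T/k$,
$$(m'S)^2\ge\frac{\delta^2q^{2a+b}m'T}{2\sqrt k}=\Omega\Bigl(\delta^2n^{-(1/2-\beta)(2a+b)}\,Tm'\sqrt{kd}\Bigr).$$
Choose $\beta$ close enough to $1/2$ that $m'S\ge d^{-\varepsilon/2}\sqrt{Tm'\sqrt{kd}}$ for large $n$.

Since $m'\ge\min\{m,\sqrt k\}/3$, the assumed regret is $o(m'S/\ln n)$. Since $m'\le\sqrt k$, we also have $S\ge d^{1/4-\varepsilon/2}\sqrt T$.

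Declare "planted" when $G\ge cS/2$. This test succeeds with probability $1-o(1)$ under the planted model by Lemma 5.6. It succeeds under the null model by (5) and Chebyshev's inequality. This contradicts Conjecture 5.3. $\square$

## 6 Conclusion and Future Work

For bounded convex losses and a constant pool, the minimax tracking regret in dimension $d$ is attainable in polynomial time on every convex body. Two computational costs remain. A black-box learner cannot replace the dimension by $\log N$, and a growing pool reopens the gap under hypergraphic planted clique.

We have not determined the polynomial-time rate for every growing $m$ and $k>d$. Our bounds meet when $k=m^2=d^p$ for an integer $p$, but they differ elsewhere in that region. A concrete question is whether $\widetilde O(\sqrt{T(md+k\sqrt d)})$ is efficiently attainable on every body for all $m$.

## AI Disclosure

The question, proofs and text were produced by Claude, an AI system. They have not been checked by a human referee.

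## Appendix A. Proofs for the Lower Bounds

### A.1 Proof of Lemma 5.2

We separate large and small coefficients, following Montgomery-Smith (1990). Put $n=16\lambda s$. If $d\le n$, take $h=\|w\|_1$.

Otherwise, flip coordinates so that $w\ge0$. Let $I$ index the $n$ largest entries of $w$, and set
$$a=\min_{i\in I}w_i,\qquad b=\|w_{I^c}\|_2,\qquad h=\|w_I\|_1-\frac{an}2+b\sqrt{n/8}.$$

**Step 1: The scramble.** For any vector $x$, the quantity $\langle x,v\rangle$ is a Rademacher sum over groups. By Cauchy–Schwarz, its squared coefficients total at most $s\|x\|_2^2$. Hoeffding's inequality gives
$$\Pr\Bigl(\sum_{i\in I}v_i>\frac n2\Bigr)\le e^{-2\lambda},\qquad\Pr\Bigl(\sum_{i\notin I}w_iv_i>b\sqrt{n/8}\Bigr)\le e^{-\lambda}.$$
Outside the first event, $\sum_{i\in I}w_i(1-v_i)\ge an/2$. Outside both events, therefore, $\langle w,v\rangle\le h$.

**Step 2: The uniform point.** With probability $2^{-n}$, the point $u$ equals $1$ on $I$. If $b^2\le2na^2$, then $h\le\|w_I\|_1$. The remaining coordinates contribute a nonnegative amount with probability at least $1/2$, which suffices.

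Suppose instead that $b^2>2na^2$. Every $i\notin I$ then has $w_i^2<b^2/(2n)$. We can greedily partition $I^c$ into $n$ sets, each of squared mass at least $b^2/(2n)$.

A Rademacher sum has fourth moment at most three times its squared variance. By Paley–Zygmund and symmetry, it is at least half its standard deviation with probability at least $3/32$. If this happens on all $n$ sets, they contribute at least $b\sqrt{n/8}$ in total. Thus
$$\Pr(\langle w,u\rangle\ge h)\ge(3/64)^n\ge2^{-5n}=2^{-80\lambda s}.\qquad\square$$

### A.2 Proof of Lemma 5.5

We have
$$\|\sigma^C\|_1=\delta\sqrt R\,\|Uv_C\|_1\,\|Ow_C\|_1.$$
Every column of $U$ has $\ell_1$ norm at most $\sqrt h$, so $\|Uv_C\|_1\le q^a\sqrt h$. Also $\|Ow_C\|_1\le\sqrt d\,\|w_C\|_2\le\sqrt{dq^b}$. This proves the upper bound.

With probability $1-o(1)$, the set $C$ has at least $q/3$ vertices in each half. It then contains $\Theta(q^a)$ rows and $\Theta(q^b)$ columns. Fix such a set.

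Under the random permutation, a given planted row fails to be the only planted row of a complete group with probability $O(hq^a/k)=o(1)$. By Markov's inequality, with probability $1-o(1)$ at least half of the planted rows are alone in complete groups. Each of these contributes $\sqrt h$ to $\|Uv_C\|_1$.

The vector $Ow_C$ is uniform on a sphere. By the law of large numbers, $\|Ow_C\|_1/(\sqrt d\,\|w_C\|_2)$ tends to $\sqrt{2/\pi}$ in probability. Together these estimates give $\|\sigma^C\|_1\ge cS$ with probability $1-o(1)$.

Finally, fix $U$ and $O$. An entry of $Uv_C$ depends on at most $h$ rows, each contained in $C$ with probability at most $(q/n)^a$. The last claim follows from $m'h(q/n)^a\le n^{a(\beta-1/2)}=o(1)$. $\square$

## Appendix B. The Upper Bound in Theorem 5.1

We give two learners. The better of their guarantees is within the claimed rate.

**Relearning after several visits.** Let
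$$\ell=\min\Bigl\{\Bigl\lfloor\frac{\log Q}{3\log T}\Bigr\rfloor,\ \lceil\log N\rceil\Bigr\}\ge1.$$
For every union $I$ of at most $\ell$ time intervals, run a copy of exponential weights that updates only on $I$. It draws one expert from the oracle on every round, and its expected regret on $I$ is $O(\sqrt{|I|\log N})$. There are at most $T^{2\ell}$ copies, so there are at most $Q$ calls in total. Combine the copies using Theorem 3.3.

Since the losses are linear, we may take the comparator's points to be experts. Group the segments of each point into unions of at most $\ell$ intervals. This gives at most $\bar m=m+(k+1)/\ell$ unions.

By Cauchy–Schwarz, following the corresponding copies has expected regret $O(\sqrt{\bar mT\log N})$. Theorem 3.3 adds $O(\sqrt{T(\bar m\ell+k)\log T})$. The total is
$$\widetilde O\left(\sqrt{T\left(m\log N+k+\frac{k\log N}{\log Q}\right)}\right).$$

**Paying for the dimension.** Run Algorithm 1 with a different list of tests. Take a Euclidean $(1/T)$-net of $\rho B_2^d$, which requires no oracle calls. For every sequence $v_{1:T}$ in the net with at most $k$ switches and $m$ values, include the order-zero test
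$$X_t(r)=\gamma\langle r,v_t\rangle\,\mathbf 1\{\|v_t\|_{M_t}^2\le4\kappa\},\qquad\gamma=\frac16\sqrt{\frac{md+k}{\kappa T}}.$$
Since $T\ge kd^2$ and $m\le k$, we have $2\gamma\sqrt{\kappa d}\le\sqrt2/3$, so (2) holds. Counting the sequences gives $\Lambda=\widetilde O(md+k)$.

Round a comparator $u_{1:T}$ to a sequence $v_{1:T}$ in the net. Since $M_t\preceq(1+T)I$, we have $\|v_t\|_{M_t}\le2\sqrt\kappa$, so the indicator is always one. Also $|\langle r_t,v_t\rangle|\le2$. Lemma 4.3 gives
$$\sum_t\langle r_t,u_t\rangle\le1+\frac\Lambda\gamma+4\gamma T=\widetilde O\bigl(\sqrt{T(md+k)}\bigr),$$
and Lemma 4.2 turns this into the same bound on the regret.

This learner takes exponential time, but it uses the oracle only for the initial rounding and the $T$ saddle-point problems. The potential bound in Lemma 4.3 keeps $\|y_t\|_2$ polynomially bounded. These problems therefore need only $\operatorname{poly}(d,T)$ calls, which determines $c_0$.

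**Polynomial time.** If $m=O(1)$ or $k\le d$, Theorem 4.1 with $p=1$ replaces the second learner. If $Q$ is polynomial, the first learner already runs in polynomial time. $\square$
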